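# The Price of Target Wake Time: Freshness Limits of Periodic Wake Schedules under Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target Wake Time (TWT) commits a Wi-Fi station to periodic wake-ups. We determine how much weighted Age of Information (AoI) this commitment can cost when cells interfere, in the conflict-graph model with unit-length service periods and duty-cycle budgets. With $N$ stations in $K$ cells and $k$ agreements per station, the worst-case ratio between the best TWT schedule and the best causal policy is $\Theta(\min\{K,\,1+\log N/\log(k+1)\})$. The lower bound holds for every scheme that fixes each station's wake times with $k\log N$ bits, even if wake-ups overlap and a controller picks the transmitters slot by slot. For large enough $N$, every such scheme can be forced to lose a factor $(1-\varepsilon)K/2$. For peak AoI and $K\ge2$, TWT with $O(\log(2/\varepsilon))$ agreements loses at most $(1+\varepsilon)K/2$. When conflicts come from disks of arbitrary radii in the plane, the worst-case ratio for one agreement is $(\log\log N)^{1-o(1)}$. Finally, on general conflict graphs, harmonic periods can be worse than arbitrary periods by a factor $\Omega(\log N)$.

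**Index Terms:** Age of Information; Target Wake Time; conflict graphs; spatial reuse; periodic scheduling

## I. Introduction

A battery-powered sensor saves energy by sleeping, and a sleeping sensor cannot be polled. Its wake times must be agreed beforehand. TWT does this with an interval, an offset and a service-period (SP) length. Wang, Sheng and Zhang [1] showed how to choose these for freshness in one cell. They solve a convex relaxation, round to harmonic periods and pack, losing a constant factor.

AoI theory usually assumes a controller that can call on any station in any slot. Such a controller comes within a constant factor of the rate relaxation under any interference constraints [2]. It is natural to hope that wake schedules can do the same, so that the approach of [1] extends to several access points (APs) sharing a channel.

This paper shows that they cannot, and measures the loss. The *price* of TWT is the ratio between the best TWT cost and the best cost of any causal policy with the same energy budgets. All results assume unit-length SPs and pairwise conflicts. Our contributions:

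- **A barrier for all short schedules** (Section V). There are networks in which a nearly periodic schedule keeps all $K$ cells busy, yet every scheme with $k\log N$ bits per station performs as if only two cells could transmit at once. This needs $N\ge(k+1)^{CK}$ for a constant $C$ that depends on the accuracy.
- **A barrier for harmonic rounding** (Section V). On some conflict graphs every harmonic schedule is $\Omega(\log N)$ times worse than the best one-agreement schedule.
- **Matching schedulers** (Section VI). With $k$ agreements per station, the worst-case price is $\Theta(\min\{K,1+\log N/\log(k+1)\})$. For peak AoI and fixed $K\ge2$, its supremum over $N$ tends to exactly $K/2$ as $k$ grows.
- **Networks in the plane** (Section VII). For disks of arbitrary radii, the worst-case price is $O(1+\log\log N/\log(k+1))$ and $\Omega(1+\log\log N/\log(k\log\log N))$. The bounds match when $k\ge\log\log N$. For smaller $k$, a gap of $O(\log\log\log N)$ remains.

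## II. Related Work

**AoI scheduling.** Talak, Karaman and Modiano [2] proved that, under general interference, a stationary randomized policy is optimal for peak AoI and within a factor two for average AoI. Our benchmark is their relaxation with duty budgets added. Rajagopalan, Ni and Tripathi [3] study freshness with several APs. Both works schedule transmissions as time unfolds. The guarantees of [1] concern wake agreements, in one cell and with unequal SPs.

**Periodic scheduling.** Perfectly periodic schedules on one or several identical channels are studied in [4], [5]. Amir et al. [6] ask for periodic, briefly described schedules on conflict graphs. They bound a vertex's period in terms of its degree or color, and we borrow their use of prefix-free codes. Mendoza-Cadena et al. [7] prove a tight logarithmic gap between fractional rates and *arbitrary* schedules for a maximum-waiting-time objective. For weighted AoI that gap is constant [2], so the logarithm in this paper has a different cause. We know of no earlier tight comparison of periodic and unrestricted AoI scheduling under interference.

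**Storage allocation and geometry.** Harmonic scheduling resembles contiguous memory allocation, where fragmentation causes logarithmic losses online [8] and splitting requests can help [9]. Our planar lower bound adapts the random-survivor adversary of Kalyanasundaram and Pruhs [10]. It draws the adversary's whole decision tree with disks, in the spirit of [11]. The planar upper bound combines the grouping of small items [12], shifted quadtrees [13] and simplicial partitions [14], the last used as a geometric regularity lemma (compare [15]).

## III. System Model

Time consists of unit slots $0,1,\dots$, and $[L]=\{0,\dots,L-1\}$. Logarithms are binary. There are at most $N$ stations.

**Interference.** The transmitters in a slot must form an independent set of a conflict graph $G$. Two stations that do not conflict are *compatible*. A *$K$-cell network* is partitioned into $K$ cliques, one per AP, with arbitrary conflicts between them. In a *disk network*, each station has a closed disk in the plane, and two stations conflict when their disks meet.

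**Channel and energy.** Station $v$ sends a fresh sample whenever it transmits. Each transmission succeeds independently with probability $p_v>0$. A *policy* chooses, causally and possibly at random, the awake stations and the transmitters among them. The expected long-run fraction of slots in which $v$ is awake must be at most $\rho_v\in(0,1]$.

**Objective.** Let $A_v(t)$ be the time since the start of $v$'s last successful slot, with $A_v(0)=0$. As in the design problem of [1], we omit the constant delivery delay. Let $D_v(L)$ count the successes in $[L]$. Given weights $w_v>0$, the average and peak costs are
$$J^{\rm av}=\limsup_{L}\ \mathbb E\sum_v \frac{w_v}{L}\int_0^L A_v(t)\,dt,\qquad J^{\rm pk}=\limsup_{L}\ \mathbb E\sum_v \frac{w_vL}{D_v(L)+1}.$$
Statements apply to both costs unless one is named.

**Agreements.** An agreement $(T,\phi)$, with real $T\ge1$ and real $\phi$, owns the slots $\lceil\phi+iT\rceil$, $i\in\mathbb Z$. A *$k$-TWT schedule* gives each station at most $k$ agreements. Agreements of the same station or of conflicting stations own disjoint slots. The rate $r_v$ is the sum of $1/T$ over $v$'s agreements, and must be at most $\rho_v$.

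A half-open unit SP contains exactly one integer. So a continuous-time schedule with unit SPs gives a slotted one with the same rates. Our TWT lower bounds are bounds on $\sum_v w_v/r_v$, and therefore also hold in continuous time.

**Formats.** A *$b$-bit format* gives each station $v$ a list of at most $2^b$ wake patterns. A pattern is any set of slots of upper density at most $\rho_v$. The lists may depend on the cells, weights, budgets and shared randomness, but not on the conflicts between cells. A policy *in the format* sees the whole network and selects one pattern per station. In each slot it may then choose any independent set of awake stations.

**Scope.** Formats exclude signalling a new wake time at every wake-up. The lower bounds use large, very heterogeneous networks. They limit what can be guaranteed and do not describe typical deployments.

## IV. Single-Station Structure

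Put $a_v=w_v/p_v$. Let $\mathrm{STAB}(G)$ be the convex hull of the indicator vectors of independent sets, and define
$$J^*=\min\Big\{\sum_v a_v/x_v:\ x\in \mathrm{STAB}(G),\ x_v\le\rho_v\Big\}.\tag{1}$$

**Proposition 1 (benchmark; compare [2]).** *Every policy has $2J^{\rm av}\ge J^{\rm pk}\ge J^*$. Suppose $v$ transmits in a periodic set of slots of density $r_v$, and its time-average age without losses would be $\alpha_v$. Then it contributes at most $a_v/r_v$ to $J^{\rm pk}$ and at most $2a_v\alpha_v$ to $J^{\rm av}$.*

*Proof.* The successes cut $[0,L]$ into at most $D_v+1$ pieces, so $\int_0^LA_v\ge L^2/(2(D_v+1))$. Let $x_v(L)$ be the expected fraction of $[L]$ in which $v$ transmits. Then $x(L)\in\mathrm{STAB}(G)$ and $\mathbb ED_v=p_vLx_v(L)$. Jensen's inequality, along a subsequence on which $x(L)$ converges, gives $J^{\rm pk}\ge J^*$.

After $s$ attempts, $\mathbb E[1/(D_v+1)]\le1/(p_v(s+1))$, which gives the peak bound. Now let the cyclic gaps between transmissions be $g_i$, with sum $F$. During gap $i$, losses add at most $\sum_{j\ge1}(1-p_v)^jg_{i-j}$ to the expected age. Since $\sum_i g_ig_{i-j}\le\sum_i g_i^2=2F\alpha_v$, the average age is at most $\alpha_v(2/p_v-1)$. ∎

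The *trace* of a set of agreements is the set of slots it owns in $[L]$.

**Lemma 1 (few traces).** *For $L\ge2$, sets of at most $k$ agreements have at most $L^{4k}$ traces. In a $k$-TWT schedule, the size of $v$'s trace is within $k$ of $r_vL$.*

*Proof.* Index an agreement with nonempty trace so that $i=0$ gives its first slot in $[L]$. The trace is determined by which of the inequalities $\phi+iT\le j$, with $i,j\in[L]$, hold. These $L^2$ half-planes give at most $1+L^2+\binom{L^2}{2}<L^4$ outcomes, leaving room for the empty trace. Each agreement owns within one of $L/T$ slots of $[L]$. ∎

A dyadic interval $[a2^{-j},(a+1)2^{-j})\subseteq[0,1)$ corresponds to the slots whose lowest $j$ bits, reversed, spell $a$. These slots form an agreement of period $2^j$. Disjoint intervals give disjoint agreements.

**Lemma 2 (intervals give agreements).** *Let $c\ge1$. Suppose each station $v$ has an interval of length $x_v\le\rho_v$ in $[0,c)$, and conflicting stations have disjoint intervals. Then there is a 1-TWT schedule with power-of-two periods $1/x_v\le T_v\le4c/x_v$.*

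*Proof.* Scale by $1/c$. Every interval contains a dyadic interval of at least a quarter of its length. ∎

Integer schedules for $S$ disjoint sets of stations can be *interleaved*: slot $t$ of schedule $i\in[S]$ runs at time $St+i$. This multiplies all periods and loss-free ages by $S$.

## V. The Multi-Cell Problem

Fix $K\ge2$, $k\ge1$ and $0<\varepsilon\le1/2$. Put
$$\lambda=\lceil128k/\varepsilon\rceil,\qquad n=\lceil\sqrt N\rceil,\qquad \theta=n^{1/40},$$
and assume $N\ge\lambda^{80K}$. Then $\theta\ge\lambda^K\ge128Kk/\varepsilon$.

Cell $V_j$, for $j=1,\dots,K$, has $n_j=\lambda^jn$ stations. Each has $w_v=n_j^{-2}$, $\rho_v=1/n_j$ and $p_v=1$. In total there are at most $2\theta n\le N$ stations.

We plant a schedule of length $m=n_K\le\theta n$. Split $V_j$ into $\lambda^j$ groups of $n$ stations, and split $[m]$ into consecutive segments of $n$ slots. In segment $s$, cell $j$ serves group $s\bmod\lambda^j$ in uniformly random order, independently for all $s$ and $j$. Let $C_t$ be the set of $K$ stations served in slot $t$. Two stations are compatible exactly when some $C_t$ contains both.

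Repeated forever, this schedule gives each $v\in V_j$ rate $1/n_j$ and gaps of at most $n_j+n\le(1+\varepsilon)n_j$. Its costs satisfy
$$J^{\rm pk}=K,\qquad J^{\rm av}\le(1+\varepsilon)K/2.\tag{2}$$

**Lemma 3 (two transmitters per slot).** *Fix $L$. For each $v\in V_j$, fix a list of at most $n^{8k}$ subsets of $[L]$, each of size at most $\theta L/n_j$. With probability at least $1-\varepsilon$, the planted network has the following property. For every selection of wake sets from the lists, there is a set $X$ with $|X\cap V_j|\le\varepsilon n_j$ for all $j$, such that the stations outside $X$ transmit at most $(2+\varepsilon)L$ times in total, however the transmitters are chosen.*

*Proof sketch.* Three compatible stations almost always lie in one planted set. So a station of cell $l$ can join two transmitters from earlier cells only if those two belong to one of its planted sets. Arranging for a planted pair to wake together often takes $\Omega(\log n)$ bits. The earlier cells hold only $O(kn_{l-1}\log n)$ bits, enough to help a small fraction of cell $l$. The full proof is in Appendix A.

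**Theorem 1 (barrier for short schedules).** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. If $K\ge2$, $k\ge1$ and $N\ge(k+1)^{CK}$, there is a population of at most $N$ stations in $K$ cells, with reliable channels, such that:*

1. *For every format with $b\le k\log N$, some choice of conflicts between cells makes every policy in the format cost at least $(1-\varepsilon)K/2$ times the optimum.*
2. *For some choice of conflicts, the price of $k$-TWT is at least $(1-\varepsilon)K/2$.*

*Proof.* Use the planted network, noting that $\lambda\le(k+1)^{O_\varepsilon(1)}$. For the set $X$ of Lemma 3, we have $\sum_{v\notin X}\sqrt{w_v}\ge(1-\varepsilon)K$.

For part 1, the lists have size at most $n^{2k}$. For each outcome of the shared randomness, their restrictions to $[L]$ satisfy Lemma 3 once $L$ is large. When the lemma's property holds, Cauchy–Schwarz gives, for all selections and all transmissions,
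$$\sum_v\frac{w_vL}{D_v(L)+1}\ge\frac{(1-\varepsilon)^2K^2}{2+\varepsilon+N/L}.$$
Average the minimum of the left side over the network and the shared randomness. By Fatou's lemma, its lower limit is at least $(1-\varepsilon)^3K^2/(2+\varepsilon)$. There are finitely many networks, so in one of them every policy in the format has $J^{\rm pk}$ at least this large.

For part 2, take $L=n^2$. For $v\in V_j$, list all traces of at most $k$ agreements that have size at most $\theta L/n_j$. By Lemma 1, the list has at most $n^{8k}$ members and contains $v$'s trace in every $k$-TWT schedule. Fix a network with the property of Lemma 3. Every schedule then has
$$\sum_{v\notin X}r_v\le2+\varepsilon+2k\theta n/L\le2+2\varepsilon.$$
Hence $J^{\rm pk}=\sum_vw_v/r_v\ge(1-\varepsilon)^2K^2/(2+2\varepsilon)$.

In both parts $J^{\rm av}\ge J^{\rm pk}/2$. Compare with (2) and rescale $\varepsilon$. ∎

**Remark 1.** The proof of part 1 is unchanged if the format may exceed every duty budget by a factor $\frac12N^{1/80}$. Even this much extra energy does not remove the loss.

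A second obstacle is specific to harmonic rounding. Call a schedule *harmonic* if each station has one agreement, each period is an integer multiple of every smaller one, and the SPs $[\phi+iT,\phi+iT+1)$ of conflicting stations are disjoint. The smallest period may be any real number at least 1.

**Theorem 2 (harmonic periods).** *There are networks with at most $N$ stations in which every harmonic schedule costs $\Omega(\log N)$ times as much as the best 1-TWT schedule.*

*Proof.* Choose primes $q_i\in(2^i,2^{i+1})$ for $i=1,\dots,d$. For each $i<j$, $y\in\mathbb Z_{q_i}$ and $z\in\mathbb Z_{q_j}$, create a station that *assigns* $y$ to index $i$ and $z$ to index $j$. Give it $\rho_v=1/(q_iq_j)$, $w_v=\rho_v^2$ and $p_v=1$. Two stations conflict if they assign different values to a common index. There are at most $4^{d+2}$ stations, and $\sum_v\rho_v=B:=\binom d2$.

Let each station own the slots $t$ with $t\equiv y\pmod{q_i}$ and $t\equiv z\pmod{q_j}$. This 1-TWT schedule has $\sum_vw_vT_v=B$.

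Now take a harmonic schedule with $\sum_vw_vT_v=cB$ and smallest period $t_0$. Put $g=t_0/\lceil t_0\rceil\in(1/2,1]$. The SPs of $v$ contain a coset of $T_v\mathbb Z$ in $g\mathbb Z$, of relative density at least $1/(2T_v)$. Fix one such coset per station. Any two are nested or disjoint, and conflicting stations have disjoint cosets.

An *$i$-block* is a maximal coset among the stations that involve index $i$. The $i$-blocks are disjoint, and all such stations within one block assign the same value to $i$. A station with indices $i,j$ lies in an $i$-block and a $j$-block, which are nested. Charge it to the smaller, breaking ties arbitrarily. That block determines both values. So an $i$-block is charged by at most one station for each $j$.

Call $v$ *good* if $\rho_vT_v\le2c$. By Markov's inequality, the good stations have total budget at least $B/2$. A good station charged to a block of density $\beta$ has $\rho_v\le4c\beta$. Since $\sum_{j\ge l}1/q_j\le4/q_l$, all good stations charged to that block have total budget at most $16c\beta$. Summing over blocks gives $B/2\le16cd$. Thus $c\ge(d-1)/64$. ∎

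## VI. Schedulers and Guarantees

Let $x$ solve (1), and fix a distribution on independent sets with marginals $x$. The first scheduler shows that two transmitters per slot, the limit in Lemma 3, can be exploited in every network.

**Theorem 3 (pairing cells).** *For $K\ge2$ and $\varepsilon\in(0,1)$, every $K$-cell network has a TWT schedule with $O(\log(2/\varepsilon))$ agreements per station and $J^{\rm pk}\le(1+\varepsilon)\frac K2J^*$.*

*Proof.* First consider two cells. For $u$ and $v$ in different cells, let $y_{uv}$ be the probability that both are chosen. Within these two cells,
$$\sum_vy_{uv}\le x_u,\qquad \sum_ux_u-\sum_{\{u,v\}}y_{uv}\le1.$$
The support of $y$ is a bipartite graph of compatible pairs. If it contains a cycle, alternately increase and decrease $y$ around the cycle until an edge vanishes. This preserves all the sums above, so we may assume the support is a forest.

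Root each tree. Let $z_v$ be the value on $v$'s parent edge, with $z_v=0$ at roots. Give each $v$ a private interval of length $x_v-z_v$. These fit disjointly in $[0,1)$. Inside the private interval of $u$, give its children $v$ disjoint subintervals of lengths $z_v$. They fit by the first inequality. Each station now has at most two intervals, of total length $x_v$, and only parents and children overlap.

For $K$ cells, apply this to each pair $(j,j+1\bmod K)$, scaled into its own $1/K$ share of $[0,1)$. Station $v$ receives at most four intervals, of total length $2x_v/K\le\rho_v$. Replace each interval, of length $\ell$ say, by its maximal dyadic subintervals of length at least $\varepsilon\ell/8$. There are at most two of each length, and they miss at most $\varepsilon\ell/2$. The corresponding agreements give $r_v\ge(1-\varepsilon/2)\,2x_v/K$. Apply Proposition 1. ∎

The second scheduler lets stations of similar rates share time across any number of cells.

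**Algorithm 1** (for the stations with $x_v>\tau$, where $0<\tau<1$)

1. *Band.* Put $v$ in the band with frame length $F=(k+1)^j$ such that $1<Fx_v\le k+1$.
2. *Cut.* For station $v$, cut the cyclic frame into $k_v=\lceil Fx_v\rceil-1$ windows whose lengths differ by at most one.
3. *Sample.* In a trial, draw an independent set for each slot of the frame, independently. In each of its windows, $v$ keeps the first slot in which it is drawn.
4. *Retry.* Run independent trials $i=1,2,\dots$. Each station uses the first trial in which it keeps a slot. Repeat the frame of trial $i$ on its own residue class modulo $M_i$, the least power of two that is at least $2i^2$.
5. *Interleave* the bands.

The classes in step 4 can be chosen disjoint. Dyadic intervals of the nonincreasing lengths $1/M_i$ fit end to end in $[0,1)$.

**Lemma 4 (bands).** *Algorithm 1 returns a $k$-TWT schedule with $\mathbb E\alpha_v=O\big(1+\log(1/\tau)/\log(k+1)\big)/x_v$.*

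*Proof.* We have $Fx_v/2\le k_v\le\min\{k,Fx_v\}$. So $v$ has at most $k$ agreements and rate at most $x_v$. Its windows have lengths between $\lfloor1/x_v\rfloor$ and $3/x_v$. Each is hit independently, with probability at least $1-(1-x_v)^{\lfloor1/x_v\rfloor}\ge1/2$.

Fix a trial and a point of the frame. Go back cyclically, starting from the preceding window. Let $Z$ count the windows up to and including the first hit, with $Z=0$ if there is none. Then $\mathbb EZ\le2$, and if the trial succeeds, the age at that point is at most $3(Z+1)/x_v$. Trial $i$ is reached with probability at most $2^{1-i}$. Before step 5, therefore,
$$\mathbb E\alpha_v\le\sum_i2^{1-i}M_i\cdot9/x_v=O(1/x_v).$$
There are at most $\lceil\log(1/\tau)/\log(k+1)\rceil$ bands. ∎

**Theorem 4 (the price of TWT).** *For $N\ge2$ and $K,k\ge1$, the worst-case price of $k$-TWT over networks with at most $N$ stations in at most $K$ cells is*
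$$\Theta\Big(\min\Big\{K,\ 1+\frac{\log N}{\log(k+1)}\Big\}\Big).$$

*Proof.* Since $\sum_vx_v\le K$, all stations fit in disjoint intervals of $[0,K)$. Lemma 2 gives $T_v\le4K/x_v$. Alternatively, run Algorithm 1 with $\tau=1/N$. The remaining stations have total rate at most 1, so Lemma 2 schedules them with $c=1$. Interleave the two parts. Proposition 1 turns these constructions into the two upper bounds.

For the lower bound, apply Theorem 1 with $\varepsilon=1/2$ and $\min\{K,\lfloor\log N/(C\log(k+1))\rfloor\}$ cells. If this number is below 2, the trivial bound of 1 suffices. ∎

**Remark 2.** For $k=1$, padding the number of bands to a power of two makes the schedule harmonic. So Theorem 2 is tight as well.

**Remark 3.** Suppose $k\le N$, and all weights, budgets and success probabilities lie in $[N^{-O(1)},1]$, as they do in Theorem 1. Then $x_v\ge a_v/J^*\ge N^{-O(1)}$. After unused trials are discarded, all periods and offsets above have $O(\log N)$ bits. On such instances TWT is an $O(k\log N)$-bit format, and no format of that size improves its worst case by more than a constant factor.

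## VII. Networks in the Plane

Call $\sum_{v\in W}x_v$ the *load* of a set $W$. In a disk network, every $x\in\mathrm{STAB}(G)$ satisfies
$$\text{the disks containing any given point have load at most }1.\tag{3}$$

For equal radii the price is constant. Tile the plane by squares whose side is the radius, and color them periodically modulo 4 in each direction. Disks centered in one square share a point, while disks centered in different squares of one color are disjoint. Lemma 2 then applies with $c=16$.

For arbitrary radii, all sufficiently slow stations can still be scheduled together.

**Lemma 5 (slow stations).** *For $N\ge16$ there is $\tau=(\log N)^{-O(1)}$ with the following property. If $x\le\rho$ satisfies (3), the stations with $x_v\le\tau$ have a 1-TWT schedule with integer periods $T_v=O(1/x_v)$.*

The remaining rates do force an unbounded loss.

**Lemma 6 (fragmentation).** *For $K\ge2$ and $k\ge1$, there is a disk network with fewer than $2^{(4kK)^{5K}}$ stations in which the price of $k$-TWT is at least $K/240$.*

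Lemma 5 is proved in Appendix B by grouping disks that have nearly the same conflicts. Lemma 6 is proved in Appendix C, where a sparse random subset of slow stations keeps faster ones out of almost all the slots that the slow stations use.

**Theorem 5 (disk networks).** *For $N\ge16$ and $k\ge1$, the worst-case price of $k$-TWT over disk networks with at most $N$ stations is*
$$O\Big(1+\frac{\log\log N}{\log(k+1)}\Big)\qquad\text{and}\qquad\Omega\Big(1+\frac{\log\log N}{\log(k\log\log N)}\Big).$$

*Proof.* For the upper bound, interleave the schedules of Lemmas 4 and 5, with the same $\tau$, and apply Proposition 1. For the lower bound, put $\ell=\log\log N$ and apply Lemma 6 with $K=\lfloor\ell/(5\log(4k\ell))\rfloor$. If $K<2$, the trivial bound of 1 suffices. ∎

## VIII. Conclusion

With unit-length SPs, the worst-case cost of fixing wake times in advance depends on the interference. For one agreement per station it is constant in a single cell, nearly $\log\log N$ for disks, and logarithmic for general conflict graphs. The last bound comes from the length of the schedule's description. A different rule for generating wake times from the same number of bits cannot remove it.

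Three questions remain. *The planar gap:* the bounds of Theorem 5 differ by a factor of order $\log\log\log N$ for fixed $k$. *The constant for average AoI:* the lower bound $K/2$ holds for both costs, but we match its constant only for peak AoI. *Continued signalling:* how many new bits per wake-up are needed for a constant price?

## Appendix A. Proof of the Two-Transmitter Lemma

A uniform permutation of $n$ objects takes $s$ prescribed values with probability at most $1/(n(n-1)\cdots(n-s+1))\le(e/n)^s$. The planted permutations are independent. Hence
$$\text{any $s$ distinct events “$v\in C_t$” hold together with probability at most }(e/n)^s.\tag{4}$$

*Stray triples.* Call three pairwise compatible stations *stray* if no $C_t$ contains all three. Their three pairs then occur in three distinct planted slots, giving six distinct events. By (4), the expected number of stray triples is at most
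$$(2\theta n)^3(\theta n)^3(e/n)^6=8e^6\theta^6.$$
By Markov's inequality, at most $n$ stations lie in stray triples, except with probability $24e^6\theta^{-34}\le\varepsilon/2$.

*Heavy pairs.* Fix $l\in\{3,\dots,K\}$ and a selection of wake sets for $V_{<l}=V_1\cup\dots\cup V_{l-1}$. A slot of $[L]$ is *$l$-crowded* if more than $\theta^3$ stations of $V_{<l}$ are awake. There are at most $K\theta L$ wake-ups, so at most $KL/\theta^2$ slots are $l$-crowded.

A pair in $V_{<l}$ is *$l$-heavy* if its members are awake together in at least $L/(n\theta^4)$ slots that are not $l$-crowded. Each such slot has at most $\theta^6$ awake pairs in $V_{<l}$. So there are at most $n\theta^{10}$ heavy pairs. They depend only on the selection for $V_{<l}$, and not on the network.

Let $h=\lceil\varepsilon n_l/2\rceil\ge n$. By (4), the probability that $C_t$ contains an $l$-heavy pair for at least $h$ values of $t$ is at most
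$$\binom mh(n\theta^{10})^h(e/n)^{2h}\le(e^3\theta^{11}/n)^h\le n^{-h/2}.$$
Since $|V_{<l}|\le2n_l/\lambda$, the number of selections for $V_{<l}$ is at most $n^{16kn_l/\lambda}\le n^{h/4}$. Take a union bound over selections and over $l$. Except with probability $Kn^{-n/4}\le\varepsilon/2$, for every $l$ and every selection, fewer than $\varepsilon n_l/2$ planted sets contain an $l$-heavy pair.

*Counting transmissions.* Assume both good events, and fix all wake sets. Let $X$ contain every station in a stray triple. For each $l\ge3$, also include the cell-$l$ member of every planted set that contains an $l$-heavy pair. Then $|X\cap V_l|\le n+\varepsilon n_l/2\le\varepsilon n_l$ for every $l$.

In each slot, order the transmitters by cell. The first two account for at most $2L$ transmissions overall. Let $v\in V_l\setminus X$ be a later transmitter, and let $u,u'$ be the first two. The triple is not stray, so it lies in a planted set. Since $v\notin X$, the pair $\{u,u'\}$ is not $l$-heavy.

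Thus the slot is $l$-crowded, or it is an uncrowded slot in which a compatible, non-heavy pair of $V_{<l}$ is awake. There are at most $K^2\theta n$ compatible pairs. The number of such slots is therefore at most
$$KL/\theta^2+K^2L/\theta^3\le2KL/\theta^2.$$
Each has at most one transmitter from $V_l$. Summing over $l$ adds at most $2K^2L/\theta^2\le\varepsilon L$ transmissions. This proves Lemma 3. ∎

## Appendix B. Proofs for the Planar Upper Bound

Enlarge the disks slightly to make them distinct. By compactness, this can be done without creating a new intersecting subfamily.

We use the following *packing bound*: the disks of radius at least $s$ that meet a given disk of radius $cs$ have load at most $(c+2)^2$. Indeed, each contains a disk of radius $s$ lying within distance $(c+2)s$ of the given center. Integrating (3) over that region proves the bound.

**Lemma 7 (separator forests).** *The stations can be split into three classes, each partitioned into bags that form a rooted forest of height $O(\log N)$. Every bag has load $O(1)$. Conflicting stations in one class lie in the same bag, or in bags of which one is an ancestor of the other.*

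*Proof.* Scale the disks into $(0,1/3)^2$. Take the three dyadic grids shifted by $(i/3,i/3)$, for $i=0,1,2$. At side length $2^{-j}$, their vertical lines are distinct and spaced $2^{-j}/3$ apart, and so are their horizontal lines. A disk with diameter in $[2^{-j}/6,2^{-j}/3)$ meets at most one line of each direction. So it lies in the interior of a square of side $2^{-j}$ in one of the grids. Call this square its *home*, and classify the disks by grid.

For a nonempty set $W$ in one class, take a minimal grid square $Q$ containing the homes of more than half of $W$. The root bag consists of the disks of $W$ that meet $Q$ and whose homes contain $Q$. It has load $O(1)$ by the packing bound. Every other disk has its home inside one of the four children of $Q$, or misses $Q$. These five sets have no conflicts between them, and each has size at most $|W|/2$. Recurse on each. ∎

We also use Matoušek's partition theorem [14] in dimension four, with its simplices clipped to a bounding box:

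> For a set $P\subset\mathbb R^4$ and an integer $2\le s<|P|$, there is a partition of $P$ into groups of sizes in $[s,2s)$, each contained in a convex polytope with $O(1)$ vertices, such that every hyperplane crosses $O((|P|/s)^{3/4})$ of the polytopes.

Here a hyperplane *crosses* a polytope if it has vertices strictly on both sides.

*Proof of Lemma 5.* Round the rates down to powers of two. By Lemma 2, it suffices to place intervals of these lengths in a range of length $O(1)$. The stations with $x_v\le1/N$ have load at most 1 and get their own range. Each class of Lemma 7 also gets its own range, so consider one class.

Replace every bag by a chain of $O(\log N)$ bags, each with a single rate. Every root-to-leaf path now has at most $H=O(\log^2N)$ bags. Let $\Lambda$ be the least power of two that is at least $H^8$. Put $\tau=1/(2\Lambda)$, and retain only the stations that are to be scheduled, all of which have rate at most $\tau$.

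*Groups.* Represent a disk with center $c$ and radius $R$ by the point $(c_1,c_2,R,|c|^2-R^2)$. Define
$$f(y,z)=y_4+z_4-2(y_1z_1+y_2z_2+y_3z_3).$$
For two disks, $f$ equals $|c-c'|^2-(R+R')^2$. They conflict exactly when $f\le0$.

In a bag of rate $x$, let $s=1/(\Lambda x)$, an integer at least 2. If the bag has at most $s$ stations, set it aside. Its load is at most $1/\Lambda$. Otherwise apply the partition theorem. This gives $O(\Lambda)$ groups, each of load in $[1/\Lambda,2/\Lambda)$, and every hyperplane crosses $O(\Lambda^{3/4})$ of their polytopes.

*Mixed pairs.* Two groups from different bags are *mixed* if some but not all pairs between them conflict. Choose $\eta>0$ below every positive value of $f$ on pairs of disks, and different from every value of $f$ on pairs of polytope vertices.

For a mixed pair, form the matrix of values $f(y,z)-\eta$ over the vertices of the two polytopes. Since $f$ is affine in each argument, this matrix has both signs. It has no zeros, so some row or column has both signs. Thus, for some vertex $y$ of one polytope, the hyperplane $f(y,\cdot)=\eta$ crosses the other. It follows that two bags have only $O(\Lambda^{7/4})$ mixed pairs between them.

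Set aside every group that is mixed with more than $\Lambda$ groups in ancestor bags. Each bag loses $O(H\Lambda^{3/4})$ groups, of total load $O(H\Lambda^{-1/4})$. The load set aside on any root-to-leaf path is therefore $O(H^2\Lambda^{-1/4})=O(1)$. In a separate range, place each bag's set-aside intervals consecutively, after those of its ancestors. This separates all conflicts among these stations.

*Coloring.* Join two remaining groups if they contain a conflicting pair. Orient the edges as follows.

- Within a bag, orient arbitrarily. This adds $O(\Lambda)$ to each out-degree.
- Orient mixed pairs toward the ancestor. This adds at most $\Lambda$.
- In every other joined pair, all disks of one group meet all disks of the other. Orient away from a group containing a smallest disk of their union.

For edges of the last kind, all disks in a group's out-neighbors meet its smallest disk and are at least as large. By the packing bound they have load at most 9. So there are at most $9\Lambda$ such out-neighbors.

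Every subgraph therefore has average degree $O(\Lambda)$, and the graph can be colored with $O(\Lambda)$ colors. Give each color a range of length $2/\Lambda$. Place each group's intervals consecutively in the range of its color. The total length is $O(1)$. ∎

## Appendix C. Proofs for the Planar Lower Bound

For binary strings, write $u\preceq v$ if $u$ is a prefix of $v$.

**Lemma 8 (a decision tree of disks).** *For every $m\ge1$ there are disks $B_u$, indexed by strings of length less than $m$, and distinct points $z_s$, indexed by strings of length $m$, such that:*

1. *$B_u$ meets $B_v$ exactly when $u\preceq v$ or $v\preceq u$.*
2. *$z_s$ is interior to $B_u$ if $u1\preceq s$, and is outside $B_u$ otherwise.*

*Proof.* Put $R_m=1$ and $R_i=2^{m+6}R_{i+1}^2$. Starting from $z_\emptyset=(0,0)$, define for $|u|=i<m$
$$z_{u0}=z_u+(3R_{i+1},2^{-i-1}),\qquad z_{u1}=z_u-(3R_{i+1},2^{-i-1}).$$
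Let $B_u$ have radius $R_i$ and topmost point $z_u$.

Consider the intervals of half-width $R_{|u|}$ around the first coordinates of the points $z_u$. Those of two siblings are disjoint and lie inside that of their parent. This proves both claims for incomparable strings, and shows that the points $z_s$ are distinct.

If $u\preceq s$ and $|u|=i$, the horizontal distance from $z_u$ to $z_s$ is at most $4R_{i+1}$. A point at such a horizontal distance, and at depth $\delta\in[2^{-m},3]$ below $z_u$, is interior to $B_u$, because
$$\delta(2R_i-\delta)\ge64R_{i+1}^2>(4R_{i+1})^2.$$
If $u1\preceq s$, then $z_s$ has depth in $[2^{-m},1]$. If $u0\preceq s$, it lies above $z_u$. Finally, the point at height $-2$ directly below $z_s$ lies in every $B_u$ with $u\preceq s$. ∎

*Proof of Lemma 6.* Put
$$\lambda=(4kK)^5,\qquad L=\lambda^K,\qquad m_j=\lambda^{K-j}\ \ (1\le j\le K),\qquad M=\sum_jm_j\le2L/\lambda.$$

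*The network.* Start with the configuration of Lemma 8 for $m_1$. Choose disjoint small balls around its points, each contained in or disjoint from every disk. Put a scaled copy of the configuration for $m_2$ in the interior of each ball. Continue in this way for $K$ *phases*, keeping each new ball inside the previous one.

The stations are now the strings of length less than $M$. A station $u$ conflicts with a proper extension $v$ exactly when they are in the same phase or $u1\preceq v$. There are no other conflicts. There are fewer than $2^M\le2^L$ stations.

Draw a random path of $M$ independent bits, each equal to 1 with probability $1/K$. It visits $m_j$ stations of phase $j$. Call a visited station *kept* if the next bit is 1. Let $\pi_v$ be the probability of visiting $v$. In phase $j$, set $\rho_v=1/m_j$, $w_v=\pi_v\rho_v^2$ and $p_v=1$.

Delete every station $v$ with $\sum_{u:\,u1\preceq v}\rho_u>4$, where the sum is taken in the original tree. The kept stations on the path have expected total budget 1. So with probability at least $3/4$, the path visits no deleted station.

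*A good policy.* The conflicting prefixes of any remaining station have total budget at most 5. In each slot, let $v$ wake independently with probability $\rho_v/10$, and transmit if none of those prefixes is awake. It transmits with probability at least $\rho_v/20$, independently across slots. Both costs are at most
$$20\sum_vw_v/\rho_v\le20K.$$

*Every TWT schedule is poor.* Fix a $k$-TWT schedule. Let $P_v$ be the trace of $v$ in $[L]$, taken empty for deleted stations. In phase $j$, Lemma 1 gives $|P_v|\le L/m_j+k\le2L/m_j$. Put $h=\lceil K\ln(4KL^{4k})\rceil$. Then $h\le22kK^2\ln(4kK)$, so $4hK\le\lambda$.

Fix a phase $j$ and a possible trace $P$ of at most $k$ agreements. Consider the event that at least $h$ visited phase-$j$ stations have traces meeting $P$, and none of those stations is kept. Each visited station is determined before the bit that decides whether it is kept. So this event has probability at most $(1-1/K)^h\le1/(4KL^{4k})$.

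By Lemma 1 and a union bound, with probability at least $1/2$ none of these events occurs and no deleted station is visited. Fix such a path. Let $U_j$ be the union of the traces of its phase-$j$ stations.

A visited station $v$ of phase $l>j$ conflicts with all kept stations of phase $j$, so $P_v$ misses their traces. Hence $P_v$ meets fewer than $h$ of the traces that form $U_j$. It follows that
$$|U_l\cap U_j|\le m_l\cdot h\cdot2L/m_j=2hL\lambda^{j-l},$$
and therefore
$$\sum_j|U_j|\le L+\sum_{j<l}|U_l\cap U_j|\le L+4hKL/\lambda\le2L.$$

The visited stations of one phase conflict pairwise, so their traces are disjoint. By Lemma 1, the rates on the path sum to at most $2+kM/L\le3$. The budgets on the path sum to $K$. Cauchy–Schwarz gives $\sum_{v\text{ visited}}\rho_v^2/r_v\ge K^2/3$.

Taking expectations, $J^{\rm pk}=\sum_vw_v/r_v\ge K^2/6$, and so $J^{\rm av}\ge K^2/12$. Dividing by $20K$ shows that the price is at least $K/240$ for both costs. ∎
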